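# Optimal Exponents of Untuned Stochastic Accelerated Gradient Methods for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Hong and Lin proved that the Randomized Stochastic Accelerated Gradient (RSAG) method with adaptive step sizes minimizes a smooth convex function on $\mathbb R^d$ at the rate $\tilde{\mathcal O}(1/T+\sqrt{C/T})$, without knowing any problem parameter. Their noise obeys an almost-sure relaxed affine variance bound with constants $A,B,C$. We determine how far any method can improve the exponents in such a guarantee.

Let $R$ be the initial distance to a minimizer, and impose the noise bound in $L^q$, $2\le q\le\infty$. Let $a\ge2$, $0<b\le2$ and $0<c\le1/2$. An untuned method can combine the noiseless rate $(1+R)^a/T^b$ with the noisy rate $T^{-c}$, up to logarithms, with probability $3/4$ and for large $T$, if and only if
$$b+(a-1)c\le a(1-1/q).$$
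For almost-sure noise bounds and $c=1/2$, full acceleration therefore costs exactly a cubic dependence on $R$, and we attain it with high probability. Under bounded variance, no method with $c=1/2$ has $b>1/2$. We also show that adaptive RSAG itself loses the rate $T^{-1/2}$ for every finite $q$.

## 1 Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^d}f(x)=\mathbb E_z[f_z(x;z)],$$
where $f$ is convex and $L$-smooth and has a minimizer $x^*$. Write $f^*=f(x^*)$ and $R=\|x_1-x^*\|$, where $x_1$ is the starting point. If the gradient noise has variance at most $C$, a tuned accelerated method has the optimal error $\mathcal O(LR^2/T^2+R\sqrt{C/T})$ after $T$ queries [2, 3].

Adaptive step sizes are meant to remove the tuning. Yu, Hong and Lin [1] analyze them under the relaxed affine variance model of [4]. We use its $L^q$ form,
$$\big(\mathbb E\|g(x)-\nabla f(x)\|^q\big)^{2/q}\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C.\tag{1.1}$$
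The almost-sure and expected versions in [1] are the cases $q=\infty$ and $q=2$.

Extending [5], Theorem 6 of [1] treats adaptive RSAG and AdaGrad-Norm for $q=\infty$. It gives a bound of the form
$$\tilde{\mathcal O}\left(P_1(L)\frac{(1+R)^a}{T^b}+P_2(L,R,A,B,C)\Big(\frac{A+B}{T^{2c}}+\frac{\sqrt C}{T^c}\Big)\right)\tag{1.2}$$
with $(a,b,c)=(4,1,\frac12)$. This leaves two gaps. The tuned exponents are $(2,2,\frac12)$, and the authors point out the missing acceleration. Also, they treat the expected noise model only with tuned constant step sizes.

We find the exact extent to which these gaps can be closed. Our contributions, all for convex $L$-smooth objectives, are as follows.

**(a) A lower bound for all methods.** A method that guarantees the noiseless error $\kappa R^a$ must have error of order at least
$$\Pi(\sigma)=\left(\frac{(\sigma T^{-1+1/q})^a}{\kappa}\right)^{1/(a-1)}\tag{1.3}$$
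on some problem with $C=\sigma^2$. This holds provided that, at the relevant distance, the guarantee is at most a quarter of the trivial bound $LR^2/2$ (Theorem 1).

**(b) A matching method.** We give an accelerated method that knows none of $L,R,A,B,C,q$ and pays this price (Theorem 2). For $q=\infty$ and a prescribed confidence level, one version has the high-probability error
$$\tilde{\mathcal O}\left(\frac{(R+L+M)^3}{T^2}+\frac{MR^2}{T}+\frac{R\sqrt C+C^{3/4}}{\sqrt T}\right),\qquad M=A+2BL.\tag{1.4}$$

**(c) The attainable exponents.** Let $a\ge2$, $0<b\le2$ and $0<c\le\frac12$. Some untuned method satisfies (1.2), with probability $3/4$ and for all $T\ge T_0(L,A,B)$, exactly when $b+(a-1)c\le a(1-1/q)$ (Theorem 3).

**(d) A lower bound for adaptive RSAG.** For every finite $q$ and all fixed step-size constants, the adaptive methods analyzed in [1] have worst-case error $\Omega(T^{-1/2+1/q})$ at both the averaged and the last iterate (Theorem 4).

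Section 2 reviews related work, and Section 3 gives the assumptions and algorithms. The theorems are stated in Section 4 and proved in Sections 5–8. The appendix contains auxiliary lemmas and the proof of (1.4).

**Notations.** We write $[T]=\{1,\dots,T\}$ and $a'=a/(a-1)\in(1,2]$. The symbol $\mathbb E_t$ denotes expectation given the first $t-1$ samples. The notation $\tilde{\mathcal O}$ hides constants and powers of $\log(eT/\delta)$, where $\delta$ is the failure probability.

## 2 Discussions

**Adaptive acceleration.** UniXGrad [6] attains the accelerated noise-adaptive rate on a domain of known diameter. U-DoG [7] works on unbounded domains but is given a bound on the noise. Recent papers [8, 9] obtain acceleration under state-dependent noise and more general smoothness conditions. Our question is what remains possible when no problem parameter is supplied.

**Limits of tuning-free methods.** The closest lower bounds are those of Khaled and Jin [10], Attia and Koren [11], and Carmon and Hinder [12]. They show that tuned bounds cannot in general be matched up to logarithmic factors when both the distance and the noise scale are uncertain. The device behind Theorem 1 comes from these papers: two problems look identical until a rare sample appears.

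For smooth functions, [10, Theorem 2] rules out the bound $LR^2/T+\sigma R/\sqrt T$. Yet [1, 5] attain the same powers of $T$ with larger prefactors. Theorem 3 allows an arbitrary prefactor $P_2$ and determines which powers are possible, for every $q\ge2$. We know of no earlier characterization of this kind.

**Unconstrained online learning.** A cubic dependence on the comparator norm occurs in adversarial regret bounds [13], including bounds with gradient predictions [15]. Cutkosky and Mhammedi [14] obtain a trade-off between a function of the comparator norm and its conjugate at the largest gradient. Formula (1.3) has the same structure. These results concern regret and do not identify the exponents in (1.2).

Our upper bound builds on several ideas from this literature:

- acceleration by gradient prediction and iterate averaging [16, 17];
- cancellation of gradient differences by Bregman divergences [18];
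- log-linear regularizers [19];
- additional penalties on large iterates [14, 20].

Lemma 6.1 combines them so that only gradient *differences* enter the conjugate term. This is what permits acceleration.

**Lower bounds for AdaGrad.** Adaptive mirror descent can fail against an adversary on an unbounded domain [22]. For stochastic convex problems, Ou and Wang [23] give finite-variance counterexamples for AdaGrad and a logarithmic loss under bounded noise. The point of Theorem 4 is that a polynomial loss persists for every $2<q<\infty$.

*Table 1. Convex $L$-smooth rates for $A=B=0$, omitting logarithms and the prefactors $P_1,P_2$.*

| | Information used | Noise | Rate |
|---|---|---|---|
| [2, 3] | $L,R,C$ | $q=2$ | $R^2/T^2+\sqrt{C/T}$ |
| [6] | diameter $D$ | $q=2$ | $D^2/T^2+\sqrt{C/T}$ |
| [1, 5] | none | $q=\infty$ | $(1+R)^4/T+\sqrt{C/T}$ |
| Theorem 3 | none | $q=\infty$ | $(1+R)^3/T^2+\sqrt{C/T}$ |
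| Theorem 3 | none | $2<q<\infty$ | $(1+R)^{3q/(q-2)}/T^2+\sqrt{C/T}$ |

In the last two rows, the power of $1+R$ cannot be lowered for the stated noise class.

## 3 Preliminaries

**Assumptions.**

1. **Smooth convex objective:** $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$.
2. **Unbiased estimator:** each query at $x$ returns $g(x)=\nabla f_z(x;z)$ for a fresh independent sample $z$, and $\mathbb E g(x)=\nabla f(x)$.
3. **Relaxed affine variance of order $q$:** (1.1) holds at every $x$, with $A,B,C\ge0$ and $q\in[2,\infty]$. For $q=\infty$, its left side is the essential supremum of the squared noise norm.

Assumption 1 gives [24, Theorem 2.1.5]
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{3.1}$$
Hence the right side of (1.1) is at most $M(f(x)-f^*)+C$, where $M=A+2BL$.

A *method* is a measurable, possibly randomized rule that receives $x_1$ and $T$, makes at most $T$ queries, and returns a point $\hat x$.

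**Definition 1.** A triple $(a,b,c)$ is *$q$-attainable* if there exist a method, a constant $m$, and positive functions $P_1(L)$, $P_2(L,R,A,B,C)$, $T_0(L,A,B)$ with the following property. On every problem satisfying Assumptions 1–3, in every dimension and for every $T\ge T_0$, with probability at least $3/4$,
$$f(\hat x)-f^*\le\log^m(eT)\left[P_1\frac{(1+R)^a}{T^b}+P_2\Big(\frac{A+B}{T^{2c}}+\frac{\sqrt C}{T^c}\Big)\right].$$

Both algorithms below use $\alpha_t=2/(t+1)$.

> **Algorithm 1: RSAG with adaptive step sizes [1].**
> Given $\eta,G_0>0$, set $\tilde x_1=x_1$. For $t\in[T]$:
>
> 1. Set $\overline x_t=\alpha_tx_t+(1-\alpha_t)\tilde x_t$ and $g_t=g(\overline x_t)$.
> 2. Set $\eta_t=\eta\,(G_0^2+\sum_{k\le t}\|g_k\|^2)^{-1/2}$.
> 3. Set $x_{t+1}=x_t-\eta_tg_t$ and $\tilde x_{t+1}=\overline x_t-(1+j\alpha_t)\eta_tg_t$.
>
> Here $j=1$ gives RSAG and $j=0$ gives AdaGrad-Norm.

Our method keeps the averaging step and replaces the other updates. Its inputs are $a\ge2$, $\kappa>0$ and $K\ge1$. Translate coordinates so that $x_1=0$, and define
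$$\lambda=\kappa T^2,\qquad u(S)=\frac{(S/\lambda)^{1/(a-1)}}{T},\qquad\psi(S,\rho)=3KS\Big(3+2\log\Big(1+\frac\rho{u(S)}\Big)\Big),$$
with $\psi(0,\rho)=0$.

> **Algorithm 2: Accelerated dual averaging with a distance penalty.**
> Set $g_0=0$, $S_0=0$ and $\overline x_0=x_1=0$. For $t\in[T]$:
>
> 1. Set $\overline x_t=\alpha_tx_t+(1-\alpha_t)\overline x_{t-1}$ and $g_t=g(\overline x_t)$.
> 2. Set $S_t=(S_{t-1}^2+t^2\|g_t-g_{t-1}\|^2)^{1/2}$ and $W_t=\max_{k\le t}\|x_k\|$.
> 3. Set $v_{t+1}=\sum_{k\le t}kg_k+(t+1)g_t$.
> 4. Find the least $\rho\ge0$ with $\psi(S_t,\rho)+\lambda\max\{\rho,W_t\}^{a-1}\ge\|v_{t+1}\|$.
> 5. Set $x_{t+1}=-\rho v_{t+1}/\|v_{t+1}\|$, or $x_{t+1}=0$ if $v_{t+1}=0$.
>
> Return $\overline x_T$.

Each iteration uses one stochastic gradient and solves one monotone scalar equation. We write $\overline\Delta_t=f(\overline x_t)-f^*$, $\overline g_t=\nabla f(\overline x_t)$ and $\xi_t=g_t-\overline g_t$, with $\overline g_0=\xi_0=0$.

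## 4 Main Results

### 4.1 A Lower Bound for Arbitrary Methods

**Theorem 1.** *Let $T\ge1$, $q\in[2,\infty]$, $a\ge2$ and $L,\sigma,\kappa>0$. Put*
$$D=\left(\frac{\sigma T^{-1+1/q}}{32\kappa}\right)^{1/(a-1)},$$
*and assume $\kappa D^a\le LD^2/8$. Suppose that a method has error at most $\kappa D^a$, with probability at least $3/4$, on every noiseless convex $L$-smooth problem on $\mathbb R$ with $R=D$.*

*Then some problem on $\mathbb R$ satisfies Assumptions 1–3 with $R=0$, $A=B=0$ and $C=\sigma^2$, and on this problem*
$$\mathbb P\big(f(\hat x)-f^*\ge2^{-10}\,\Pi(\sigma)\big)>\tfrac12.$$

In the example, the noise does not depend on $x$, and every sample function is convex and $L$-smooth. The proof also applies to methods that know $L$ and $q$ and observe entire sample functions. Since $L$-smooth functions are $(L,L_1)$-smooth for every $L_1$, the obstruction is also present in the generalized smooth class of [1].

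### 4.2 Results of Accelerated Dual Averaging

**Theorem 2.** *Run Algorithm 2 under Assumptions 1–3. Let $r>0$ be any number such that*
$$\kappa r^{a-2}\ge10^4K^2L/T^2.\tag{4.1}$$
*Put $\ell=3+2\log(1+T)$ and*
$$\mathcal E(\sigma)=8^{a+3}K^2\left[\frac{\ell^2LR^2}{T^2}+\frac{\ell R\sigma}{\sqrt T}+\kappa(R^a+r^a)+\Pi(\sigma)\right].$$
*The following hold for all $\varepsilon>0$ and $\delta\in(0,1)$.*

1. *If $A=B=0$, then $\mathbb E\overline\Delta_T\le\mathcal E(\sqrt C)$.*
2. *If $\mathcal E(\sqrt{C+2M\varepsilon})\le\delta\varepsilon$, then $\overline\Delta_T\le\varepsilon$ with probability at least $1-\delta$.*
3. *If $q=\infty$, $K=8\log(2/\delta)$ and $\mathcal E(\sqrt{C+2M\varepsilon})\le\varepsilon/4$, then $\overline\Delta_T\le\varepsilon$ with probability at least $1-\delta$.*

The first two terms of $\mathcal E$ are the tuned optimal rate, up to logarithms. The terms $\kappa R^a$ and $\Pi(\sigma)$ are the two sides of the trade-off in Theorem 1.

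The number $r$ appears only in the analysis. For $a>2$, a suitable $r$ always exists. For $a=2$, condition (4.1) restricts $\kappa T^2$, and $r$ may then be arbitrarily small.

**Corollary 1.** *Let Assumptions 1–3 hold with $q=\infty$. For every $T\ge1$, Algorithm 2 with $a=3$, $\kappa=T^{-2}$ and $K=8\log(2/\delta)$ has error at most (1.4) with probability at least $1-\delta$.*

The corollary has the same assumptions as [1, Theorem 6]. When $A=B=0$, it replaces the term $1/T$ there by $1/T^2$. Unlike Algorithm 1, it uses $T$ and $\delta$ to set its constants.

### 4.3 The Attainable Exponents

We consider all positive rates that are no better than the tuned ones.

**Theorem 3.** *Let $q\in[2,\infty]$, $a\ge2$, $0<b\le2$ and $0<c\le1/2$. The triple $(a,b,c)$ is $q$-attainable if and only if*
$$b+(a-1)c\le a(1-1/q).\tag{4.2}$$
*When (4.2) holds, Algorithm 2 with $\kappa=T^{-b}$ and $K=1$ attains it.*

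For the optimal noise exponent $c=1/2$, the condition reads $a(1-2/q)\ge2b-1$. Three consequences follow.

- **Almost-sure noise bounds.** The noiseless rate $T^{-2}$ is attainable exactly when $a\ge3$. With the usual quadratic dependence on $R$, the best noiseless rate is $T^{-3/2}$.
- **Four moments.** The exponents $(2,1,\frac12)$ of tuned SGD are attainable exactly when $q\ge4$.
- **Bounded variance.** For $q=2$ we need $b\le1/2$, however large $a$ is. Thus no method extends [1, Theorem 6] to the expected noise model with polynomial dependence on $R$.

### 4.4 Results of RSAG with Adaptive Step Sizes

By Theorem 3, the exponents $(4,1,\frac12)$ of [1] are attainable whenever $q\ge8/3$. Algorithm 1, with its averaged or last iterate, attains them for no finite $q$.

**Theorem 4.** *Let $2\le q<\infty$, $j\in\{0,1\}$ and $L,\sigma,\eta,G_0>0$. Put $\omega=\sigma/(G_0+\sigma)$. For every $T\ge T_1(q,\omega)$, there is a problem on $\mathbb R$ satisfying Assumptions 1–3 with $R\le\sigma/L$, $A=B=0$ and $C=\sigma^2$, on which Algorithm 1 obeys*
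$$\min\left\{f\Big(\frac1T\sum_{t=1}^T\overline x_t\Big),\,f(\overline x_T)\right\}-f^*\ge2^{-16}\,\eta\sigma\omega^2\,T^{-1/2+1/q}$$
*with probability at least $3/4$.*

This example depends on $T$ and on the constants of the algorithm. Its noise depends on $x$, and its sample functions need not be convex.

## 5 Analysis of Arbitrary Methods

A fast noiseless method must follow a small negative slope for a long distance. A rare sample can reverse the true sign of that slope. If the method never sees this sample, it travels far in the wrong direction.

*Proof of Theorem 1.* Take $x_1=0$, $s=\sigma T^{-1+1/q}/8$ and $p=1/(4T)$. Then $\kappa D^{a-1}=s/4$, and the assumption on $D$ becomes $D\ge2s/L$. Define $f_0$ and $f_1$ by
$$f_0'(x)=\begin{cases}Lx-2s,&x\le s/L,\\-s,&s/L\le x\le D-s/L,\\L(x-D),&x\ge D-s/L,\end{cases}\qquad f_1(x)=f_0(x)+2sx.$$
Both functions are convex and $L$-smooth. Their minimizers are $D$ and $0$, respectively. Their sum is minimized at $s/L$, so for every $x$,
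$$(f_0(x)-f_0^*)+(f_1(x)-f_1^*)\ge sD-s^2/L\ge sD/2.\tag{5.1}$$

For $f_1$, use the sample functions $f_0(x)+2szx/p$, where $z$ is Bernoulli with mean $p$. The gradient noise is $2s(z/p-1)$. By Lemma A.1, its $L^q$ norm is at most $2sp^{-1+1/q}\le\sigma$.

With probability $(1-p)^T\ge3/4$, all $T$ samples have $z=0$. Conditional on this event, the run has the same law as the noiseless run on $f_0$. Hence, with probability at least $9/16$,
$$f_0(\hat x)-f_0^*\le\kappa D^a=sD/4.$$
Inequality (5.1) then gives
$$f_1(\hat x)-f_1^*\ge sD/4=32^{-a'}\Pi(\sigma)\ge2^{-10}\Pi(\sigma).\qquad\square$$

## 6 Analysis of Accelerated Dual Averaging

Put $e_t=t(g_t-g_{t-1})$. Call step $t$ *ordinary* if $\|e_t\|\le S_{t-1}$, and a *jump* otherwise. The regularizer defined by $\psi$ controls the ordinary steps. All jumps together cost at most a multiple of $W_t\max_{k\le t}\|e_k\|$, and the distance penalty converts this cost into the conjugate term.

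Smoothness then absorbs the deterministic part of $e_t$. What remains is the largest noise value, which produces $\Pi(\sigma)$.

### 6.1 Pathwise Estimates

Write
$$\mu_t=S_t-S_{t-1},\qquad m_t=\max_{k\le t}\|e_k\|,\qquad u_t=u(S_t).$$
Since $\|e_t\|^2=\mu_t(S_t+S_{t-1})$,
$$\mu_t\le\|e_t\|,\qquad\|e_t\|^2\le3\mu_t\max\{S_{t-1},\|e_t\|\}.\tag{6.1}$$

**Lemma 6.1.** *For arbitrary vectors $g_1,\dots,g_T$ and every $t\in[T]$,*
$$\begin{aligned}&\sum_{k\le t}k\langle g_k,x_k-x^*\rangle+S_{t-1}\|x_t\|+\frac\lambda4W_t^a+K\sum_{k\le t}\mu_k\|x_k\|\\&\qquad\le4K\ell RS_t+K\lambda(8R)^a+300K^2\lambda^{1-a'}m_t^{a'}.\end{aligned}$$

*Proof.* Let $\Psi_t(x)=\int_0^{\|x\|}\psi(S_t,\rho)\,d\rho$ and $\beta_t=\lambda W_t^{a-1}$. Set $\beta_0=0$ and $v_1=0$. Define
$$\begin{aligned}F_t(x)&=\langle v_t,x\rangle+\Psi_{t-1}(x)+\beta_t\|x\|,\\H_t(x)&=\sum_{k\le t}k\langle g_k,x\rangle+\Psi_t(x)+\beta_t\|x\|.\end{aligned}$$
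Then $H_0=F_1=0$. Steps 4 and 5 of the algorithm give the first-order condition for $x_t$ to minimize the convex function $F_t$.

Fix $x$, put $h=\|x-x_t\|$, and let
$$\mathcal D_t(x)=\frac{S_{t-1}h^2}{u_{t-1}+\|x\|+h},$$
with $\mathcal D_t=0$ when $S_{t-1}=0$. Every point between $x$ and $x_t$ has norm at most $\|x\|+h$. Lemma A.2(i) and (ii) therefore give
$$F_t(x)\ge F_t(x_t)+3K\mathcal D_t(x),\qquad\Psi_t(x)-\Psi_{t-1}(x)\ge9K\mu_t\|x\|.\tag{6.2}$$

We claim that
$$\|e_t\|h+K\mu_t\|x_t\|\le2K\mathcal D_t(x)+9K\mu_t\|x\|+\epsilon_t,\tag{6.3}$$
where $\epsilon_t=6K\mu_tu_{t-1}$ at an ordinary step and $\epsilon_t=4K\mu_tW_t$ at a jump. This is clear if $e_t=0$, so assume $e_t\ne0$.

**Case 1: an ordinary step.** Young's inequality gives
$$2\|e_t\|h\le\mathcal D_t(x)+\frac{\|e_t\|^2}{S_{t-1}}(u_{t-1}+\|x\|+h).$$
Using $\|e_t\|\le S_{t-1}$ and (6.1), we obtain
$$\|e_t\|h\le\mathcal D_t(x)+3\mu_t(u_{t-1}+\|x\|).$$
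Also $\mu_t\|x_t\|\le\mu_t\|x\|+\|e_t\|h$. The left side of (6.3) is thus at most $2K\|e_t\|h+K\mu_t\|x\|$, and the claim follows.

**Case 2: a jump.** Here (6.1) gives $\|e_t\|\le3\mu_t$. Since $h\le\|x\|+W_t$, the left side of (6.3) is at most $3\mu_t\|x\|+4K\mu_tW_t$. This proves the claim.

Next, the definitions give the two identities
$$H_t(x)=F_t(x)+\langle e_t,x\rangle+\Psi_t(x)-\Psi_{t-1}(x),$$
$$F_t(x_t)+\langle e_t,x_t\rangle=H_{t-1}(x_t)+t\langle g_t,x_t\rangle+(\beta_t-\beta_{t-1})\|x_t\|.$$
Combining them with (6.2) and (6.3) yields
$$H_t(x)\ge\inf H_{t-1}+t\langle g_t,x_t\rangle+(\beta_t-\beta_{t-1}+K\mu_t)\|x_t\|+\mathcal D_t(x)-\epsilon_t.$$
Take the infimum over $x$ at all steps before $t$, and take $x=x^*$ at step $t$. Summation gives
$$\begin{aligned}&\sum_{k\le t}k\langle g_k,x_k-x^*\rangle+\sum_{k\le t}(\beta_k-\beta_{k-1}+K\mu_k)\|x_k\|+\mathcal D_t(x^*)\\&\qquad\le\Psi_t(x^*)+\lambda W_t^{a-1}R+\sum_{k\le t}\epsilon_k.\end{aligned}\tag{6.4}$$

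**The left side of (6.4).** Whenever $\beta_k>\beta_{k-1}$, we have $\|x_k\|=(\beta_k/\lambda)^{1/(a-1)}$. Hence
$$\sum_{k\le t}(\beta_k-\beta_{k-1})\|x_k\|\ge\int_0^{\beta_t}(y/\lambda)^{1/(a-1)}\,dy\ge\frac\lambda2W_t^a.$$
The inequality $h^2/(h+y)\ge h-y$ gives
$$\mathcal D_t(x^*)\ge S_{t-1}\|x_t\|-2RS_t-S_tu_t.$$

**The right side of (6.4).** Lemma A.2(iii) gives $\Psi_t(x^*)\le3K\ell RS_t+6K\lambda R^a$. If $i$ is the last jump up to time $t$, the sum of $\mu_k$ over those jumps is at most $S_i\le\sqrt2\,m_t$. Therefore
$$\sum_{k\le t}\epsilon_k\le6KS_tu_t+6Km_tW_t.$$
Since $S_t\le\sqrt T\,m_t$ and $a'\le2$, we have $S_tu_t\le\lambda^{1-a'}m_t^{a'}$. Finally,
$$\lambda W_t^{a-1}R\le\frac\lambda8W_t^a+8^{a-1}\lambda R^a,\qquad6Km_tW_t\le\frac\lambda8W_t^a+288K^2\lambda^{1-a'}m_t^{a'}.$$
Each of these follows by considering whether its left side exceeds $\lambda W_t^a/8$. Substituting all the estimates into (6.4) proves the lemma. $\square$

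We now use smoothness. Let $w_t=t(t+1)/2$, and define
$$Z_t=w_t\overline\Delta_t+S_{t-1}\|x_t\|+\frac\lambda4W_t^a,\qquad N_t=-\sum_{k\le t}k\langle\xi_k,x_k-x^*\rangle,$$
$$Q=\Big(\sum_{k\le T}k^2\|\xi_k\|^2\Big)^{1/2},\qquad J=\max_{k\le T}k\|\xi_k\|.$$
The quantity $Z_t$ is nonnegative and is determined before the $t$-th sample is drawn.

**Proposition 6.1.** *Under Assumption 1 and (4.1), for arbitrary oracle answers and every $t\in[T]$,*
$$Z_t+K\sum_{k\le t}\mu_k\|x_k\|\le N_t+U,\tag{6.5}$$
*where*
$$U=64K^2\ell^2LR^2+12K\ell RQ+K\lambda(8R)^a+600K^2\lambda r^a+5400K^2\lambda^{1-a'}J^{a'}.$$

*Proof.* The averaging step gives $w_{t-1}(\overline x_t-\overline x_{t-1})=t(x_t-\overline x_t)$. For $t\ge2$, apply (3.1) with $(x,y)=(\overline x_t,\overline x_{t-1})$. Together with $\overline\Delta_t\le\langle\overline g_t,\overline x_t-x^*\rangle$ and $w_{t-1}\ge t^2/4$, this yields
$$w_t\overline\Delta_t-w_{t-1}\overline\Delta_{t-1}\le t\langle\overline g_t,x_t-x^*\rangle-\frac{t^2}{8L}\|\overline g_t-\overline g_{t-1}\|^2.$$
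For $t=1$, the same inequality follows from (3.1) with $(x,y)=(x_1,x^*)$. Put $V^2=\sum_{k\le t}k^2\|\overline g_k-\overline g_{k-1}\|^2$. Then
$$w_t\overline\Delta_t\le\sum_{k\le t}k\langle g_k,x_k-x^*\rangle+N_t-\frac{V^2}{8L}.\tag{6.6}$$

Since $k\le2(k-1)$ for $k\ge2$, we have $S_t\le V+3Q$ and $m_t\le V+3J$. Thus $m_t^{a'}\le2V^{a'}+18J^{a'}$. Insert Lemma 6.1 into (6.6), and split $V^2/(8L)$ into two equal parts. The first part gives
$$4K\ell RV-\frac{V^2}{16L}\le64K^2\ell^2LR^2.$$
For the second part, write $V=\lambda y^{a-1}$. Then
$$600K^2\lambda^{1-a'}V^{a'}-\frac{V^2}{16L}=\lambda y^a\Big(600K^2-\frac{\lambda y^{a-2}}{16L}\Big)\le600K^2\lambda r^a,$$
because (4.1) makes the parenthesis nonpositive when $y\ge r$. Collecting terms gives (6.5). $\square$

### 6.2 Probabilistic Estimates

*Proof of Theorem 2.* First consider any run in which $\mathbb E_k\xi_k=0$ and
$$\big(\mathbb E_k\|k\xi_k\|^q\big)^{1/q}\le T\sigma\qquad(k\in[T]).\tag{6.7}$$
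The algorithm ensures $\|x_{t+1}\|\le1+\|v_{t+1}\|/\lambda$. By induction, all iterates are square integrable, so $N_t$ is a martingale. Moreover,
$$\mathbb EQ\le\sigma T^{3/2},\qquad\lambda^{1-a'}\,\mathbb EJ^{a'}\le\lambda^{1-a'}(\sigma T^{1+1/q})^{a'}=T^2\Pi(\sigma).$$
For finite $q$, the second estimate uses $J^q\le\sum_k\|k\xi_k\|^q$ and $a'\le q$. Since $T^2\le2w_T$, we obtain
$$\mathbb EU\le w_T\mathcal E(\sigma).\tag{6.8}$$
For $q=\infty$, these bounds hold almost surely, without expectations.

**Part 1.** Condition (6.7) holds with $\sigma=\sqrt C$. Take expectations in (6.5) at $t=T$.

**Part 2.** Put $\sigma^2=C+2M\varepsilon$ and $\overline Z=w_T\varepsilon$. Consider a modified run that uses the same samples, but receives the exact gradient at every step with $Z_t>\overline Z$. At all other steps,
$$t^2(M\overline\Delta_t+C)\le2M\overline Z+T^2C\le T^2\sigma^2.$$
The modified run therefore satisfies (6.7).

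Let $\tau$ be its first step with $Z_\tau>\overline Z$, or $T$ if there is none. By (6.5), (6.8) and optional stopping,
$$\mathbb P\Big(\max_tZ_t>\overline Z\Big)\le\frac{\mathbb EZ_\tau}{\overline Z}\le\frac{\mathcal E(\sigma)}{\varepsilon}\le\delta.$$
Outside this event, the two runs coincide and $\overline\Delta_T\le\varepsilon$.

**Part 3.** Use the same modified run. Now $U\le\overline Z/4$ almost surely. Write
$$N_t=\sum_{k\le t}X_k+\sum_{k\le t}k\langle\xi_k,x^*\rangle,\qquad X_k=-k\langle\xi_k,x_k\rangle.$$
The second sum has increments bounded by $RT\sigma$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ it never exceeds
$$RT\sigma\sqrt{2T\log(2/\delta)}\le w_T\mathcal E(\sigma)\le\overline Z/4.$$

At a step with $Z_k\le\overline Z$,
$$S_{k-1}\|x_k\|\le\overline Z,\qquad|X_k|\le T\sigma(4\overline Z/\lambda)^{1/a}\le\overline Z/K.$$
The last inequality follows from $\overline Z\ge4K^2T^2\Pi(\sigma)=4K^2\lambda^{1-a'}(T\sigma)^{a'}$.

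At such a step, let $\hat X_k$ be the projection of $k\langle\overline g_k-g_{k-1},x_k\rangle$ onto $[-\overline Z/K,\overline Z/K]$. At the other steps, $X_k=0$, and we set $\hat X_k=0$. Then $\hat X_k$ is predictable, and
$$|X_k-\hat X_k|\le\min\{\|e_k\|\|x_k\|,\,2\overline Z/K\}.$$
At an ordinary step, square the first bound. At a jump, multiply the two bounds. In both cases, (6.1) and $K\ge2$ give
$$(X_k-\hat X_k)^2\le3\overline Z\mu_k\|x_k\|.$$

Apply Lemma A.3 with $\vartheta=K/(4\overline Z)$. With probability at least $1-\delta/2$, for all $t$,
$$\sum_{k\le t}X_k\le K\sum_{k\le t}\mu_k\|x_k\|+\overline Z/2.$$
On the intersection of the two good events, (6.5) gives $Z_t\le\overline Z$ for all $t$. The runs again coincide, and $\overline\Delta_T\le\varepsilon$. $\square$

## 7 Analysis of the Attainable Exponents

*Proof of Theorem 3.*

**Necessity.** Suppose that $(a,b,c)$ is $q$-attainable and that (4.2) fails. Take $L=\sigma=1$. On noiseless problems with $R\ge1$, the method guarantees the error $\kappa R^a$ for large $T$, where
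$$\kappa=2^aP_1(1)\,T^{-b}\log^m(eT).$$
Since $c\le1/2\le1-1/q$, the failure of (4.2) implies $b>1-1/q$. The distance $D$ in Theorem 1 therefore tends to infinity. Also $\kappa D^{a-1}\le1/32$. Hence $D\ge1$ and $\kappa D^a\le D^2/8$ for large $T$.

Theorem 1 now gives problems with the fixed parameters $(L,R,A,B,C)=(1,0,0,0,1)$. On them, with probability greater than $1/2$, the error is at least a positive constant times
$$T^{\frac{b-a(1-1/q)}{a-1}}\log^{-m/(a-1)}(eT).$$
The exponent of $T$ exceeds $-c$. This contradicts Definition 1 for large $T$.

**Sufficiency.** Take $\kappa=T^{-b}$ and $K=1$, and write $\Gamma=8^{a+3}$. By (4.2), $\Pi(\sigma)\le\sigma^{a'}T^{-c}$.

If $a>2$, then (4.1) holds for all $T$ with $r=(10^4L)^{1/(a-2)}$. If $a=2$, then $b\le2-c<2$, so (4.1) holds with $r=1$ once $T^{2-b}\ge10^4L$.

Since $a'/2\le1$ and $c\le1/2$,
$$\mathcal E(\sqrt{C+2M\varepsilon})\le\varepsilon_0+\Gamma\ell R\sqrt{2M\varepsilon}\,T^{-c}+\Gamma(2M\varepsilon)^{a'/2}T^{-c},\tag{7.1}$$
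where
$$\varepsilon_0=\Gamma\left[\frac{\ell^2LR^2+R^a+r^a}{T^b}+\frac{\ell R\sqrt C+C^{a'/2}}{T^c}\right].$$
Choose
$$\varepsilon=8\varepsilon_0+M(1+512\,\Gamma^2\ell^2R^2)\,T^{-2c}.$$
The first two terms in (7.1) are at most $\varepsilon/8$ and $\varepsilon/16$. Because $\varepsilon\ge MT^{-2c}$, the third is at most $2\Gamma(MT^{-c})^{a'-1}\varepsilon$. This is at most $\varepsilon/16$ once $T$ exceeds a threshold depending only on $a,c,M$.

Part 2 of Theorem 2 applies with $\delta=1/4$. Since $M\le(1+2L)(A+B)$, the resulting bound $\varepsilon$ has the form required in Definition 1. $\square$

## 8 Analysis of RSAG with Adaptive Step Sizes

The example has two phases. For about $\sqrt T$ steps, the algorithm sees small gradients of the wrong sign and moves away from the minimizer. It then sees noise of constant size, which makes its steps too short for it to return.

*Proof of Theorem 4.* Take $x_1=0$ and set
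$$n=\lceil\sqrt T\rceil,\quad p=\frac1{8n},\quad s=\frac{\sigma n^{-1+1/q}}{16},\quad D=\frac{\eta\omega n^{1/q}}{64},\quad\nu=\frac{\sigma D}{4\eta n}\le s.$$
Choose $T_1(q,\omega)$ so that $n\le T/2$ and $D\ge3\eta\sqrt{\log(eT)}$ for all $T\ge T_1$. Let
$$f'(x)=\nu+L\min\{x,0\}.$$
Then $R=\nu/L\le\sigma/L$, and $f(x)-f^*\ge\nu x$ for $x\ge0$.

Unrolling Algorithm 1, as in [1, Proposition 5.2], gives
$$\overline x_t=x_t-j\sum_{k<t}\frac{2k}{t(t+1)}\eta_kg_k.\tag{8.1}$$
In particular, $|\overline x_t-x_t|\le\eta$. We first describe the intended trajectories and then construct an oracle that produces them.

**First phase.** Supply the answers $g_1=\dots=g_n=-s$, and call the resulting query points $y_1,\dots,y_{n+1}$. Put $h_k=\eta s/\sqrt{G_0^2+ks^2}$. The sequence $kh_k$ increases, so (8.1) gives
$$y_{t+1}-y_t\ge\Big(1-\frac{4(t-1)}{(t+1)(t+2)}\Big)h_t>0.$$
These points are therefore distinct and nonnegative. Since $\sqrt n\,s\le\sigma$,
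$$x_{n+1}=\sum_{k\le n}h_k\ge\frac{\eta ns}{G_0+\sigma}=4D.$$

**Second phase.** For $k>n$, supply $g_k=\varsigma\zeta_k$, where $\varsigma\in[\sigma/2,3\sigma/4]$ and the $\zeta_k\in\{-1,1\}$ are independent with mean $\nu/\varsigma$. The step sizes are deterministic:
$$\eta_k=\frac{\eta}{\sqrt{G^2+(k-n)\varsigma^2}},\qquad G^2=G_0^2+ns^2.$$
The total mean displacement is at most $\nu\sum_{k>n}\eta_k\le4\nu\eta n/\sigma=D$. The total variance is at most $\eta^2\log(eT)\le D^2/9$.

By Kolmogorov's inequality, with probability at least $8/9$, all centered partial sums have absolute value at most $D$. On this event,
$$\overline x_t\ge4D-D-D-\eta\ge D\qquad(n<t\le T).\tag{8.2}$$

**The oracle.** We choose $\varsigma$ so that no second-phase query lies in $\{y_1,\dots,y_n\}$. This is already true at time $n+1$. For $t\ge n+2$ and a fixed sign sequence, (8.1) has the form
$$\overline x_t=d_0+\sum_{i=1}^{t-n-1}d_i\frac{\varsigma}{\sqrt{G^2+i\varsigma^2}},$$
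where the $d_i$ do not depend on $\varsigma$, and $d_i\ne0$ for $i\ge1$.

This is a real-analytic function of $\varsigma\in\mathbb R$. If it were constant, its Taylor coefficients at zero would give $\sum_{i\ge1}d_ii^l=0$ for all $l\ge0$. That is impossible, since a Vandermonde matrix is invertible. Hence only finitely many $\varsigma\in[\sigma/2,3\sigma/4]$ lead to a collision. Fix any other value.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ at $y_1,\dots,y_n$ and $1$ at the finitely many possible second-phase queries. Let $z$ be Bernoulli with mean $p$, and let $\zeta$ be an independent sign with mean $\nu/\varsigma$. Define
$$g(x)=f'(x)+(1-\chi(x))(s+\nu)(z/p-1)+\chi(x)(\varsigma\zeta-\nu).$$
This oracle is unbiased and is the derivative of the sample function $f(0)+\int_0^xg$.

Its noise is a convex combination of two variables. By Lemma A.1, the first has $L^q$ norm at most $2sp^{-1+1/q}\le\sigma$. The second is bounded by $\varsigma+\nu\le\sigma$. Thus Assumption 3 holds.

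With probability at least $\frac78\cdot\frac89>\frac34$, the first $n$ samples have $z=0$ and the later signs satisfy (8.2). On this event, induction shows that the actual run follows the intended trajectory. Then $\overline x_T\ge D$, and the average of the query points is at least $D/2$. Both errors are at least
$$\nu D/2=2^{-15}\eta\sigma\omega^2n^{-1+2/q}\ge2^{-16}\eta\sigma\omega^2T^{-1/2+1/q}.\qquad\square$$

## 9 Conclusion

For unconstrained smooth convex problems, the inequality $b+(a-1)c\le a(1-1/q)$ describes the untuned guarantees of Definition 1 throughout the range of Theorem 3. Under the almost-sure noise model of [1], the noiseless term can be improved from $(1+R)^4/T$ to $(1+R)^3/T^2$, and the cube is necessary if the noisy rate $T^{-1/2}$ is kept. Under the expected noise model, keeping that rate excludes every polynomially faster noiseless rate with polynomial dependence on $R$.

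We do not claim that our logarithmic factors or our dependence on $A$ and $B$ are optimal. For finite $q$, our dependence on $1/\delta$ is polynomial. Our upper bounds do not cover generalized smoothness.

## References

[1] C. Yu, Y. Hong and J. Lin. Convergence analysis of stochastic accelerated gradient methods for generalized smooth optimizations. arXiv:2502.11125.

[2] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[3] S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.*, 2016.

[4] A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.

[5] A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

[6] A. Kavis, K. Y. Levy, F. Bach and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

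[7] I. Kreisler, M. Ivgi, O. Hinder and Y. Carmon. Accelerated parameter-free stochastic optimization. *COLT*, 2024.

[8] C. Yu and J. Lin. Convergence analysis of Nesterov's accelerated gradient descent under relaxed assumptions. arXiv:2610.33761.

[9] A. Lobanov, D. Dvinskikh and A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415.

[10] A. Khaled and C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793.

[11] A. Attia and T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126.

[12] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[13] Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.

[14] A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. *NeurIPS*, 2024.

[15] L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

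[16] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[17] P. Joulani, A. Raj, A. György and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, 2020.

[18] Y.-H. Yan, P. Zhao and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. *NeurIPS*, 2024.

[19] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.

[20] J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. *NeurIPS*, 2022.

[21] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[22] F. Orabona and D. Pál. Scale-free online learning. *Theoret. Comput. Sci.*, 2018.

[23] W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729.

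[24] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Appendix A. Complementary Lemmas

**Lemma A.1.** *If $z$ is Bernoulli with mean $p\in(0,1)$ and $q\in[2,\infty]$, then $\|z/p-1\|_{L^q}\le p^{-1+1/q}$.*

*Proof.* The case $q=\infty$ is immediate. For finite $q$,
$$\mathbb E|z/p-1|^q=p^{1-q}(1-p)\big((1-p)^{q-1}+p^{q-1}\big)\le p^{1-q}.\qquad\square$$

**Lemma A.2.** *Let $\Psi(S,x)=\int_0^{\|x\|}\psi(S,\rho)\,d\rho$ and $\ell=3+2\log(1+T)$.*

*(i) For $S>0$, the function $\Psi(S,\cdot)$ is $6KS/(u(S)+y)$-strongly convex on the ball $\|x\|\le y$.*

*(ii) If $S'\ge S\ge0$, then $\Psi(S',x)-\Psi(S,x)\ge9K(S'-S)\|x\|$.*

*(iii) $\Psi(S,x)\le3K\ell S\|x\|+6K\lambda\|x\|^a$.*

*Proof.* (i) Write $u=u(S)$. We have $\Psi=9KS\|x\|+6KS\phi(x)$, where $\phi(x)=\int_0^{\|x\|}\log(1+\rho/u)\,d\rho$. The radial and tangential eigenvalues of $\nabla^2\phi(x)$ are
$$\frac1{u+\|x\|}\qquad\text{and}\qquad\frac{\log(1+\|x\|/u)}{\|x\|}\ge\frac1{u+\|x\|}.$$
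At the origin, the Hessian is $I/u$. The remaining term $9KS\|x\|$ is convex.

(ii) Put $y=\rho/u(S)$. The derivative of $S\log(1+\rho/u(S))$ with respect to $S>0$ is
$$\log(1+y)-\frac{y}{(a-1)(1+y)}\ge0.$$
This function of $S$ is also nonnegative. Hence $\psi(S,\rho)-9KS$ is nondecreasing on $S\ge0$. Integrate over $\rho$.

(iii) Assume $S>0$ and put $y=\|x\|(\lambda/S)^{1/(a-1)}$. Then
$$\log(1+Ty)\le\log(1+T)+y^{a-1}=\log(1+T)+\lambda\|x\|^{a-1}/S.$$
Substitute this into $\Psi(S,x)\le\|x\|\,\psi(S,\|x\|)$. $\square$

The next lemma is a standard empirical Bernstein inequality; see [21].

**Lemma A.3.** *Let $X_k$ be bounded martingale differences and let $\hat X_k$ be predictable. Suppose that $\vartheta>0$ and $\vartheta|X_k-\hat X_k|\le1/2$. With probability at least $1-\delta$, for all $t$,*
$$\sum_{k\le t}X_k\le\vartheta\sum_{k\le t}(X_k-\hat X_k)^2+\frac1\vartheta\log\frac1\delta.$$

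*Proof.* Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E_k\exp\big(\vartheta X_k-\vartheta^2(X_k-\hat X_k)^2\big)\le e^{\vartheta\hat X_k}(1-\vartheta\hat X_k)\le1.$$
The product of these exponentials is a nonnegative supermartingale starting at $1$. It ever exceeds $1/\delta$ with probability at most $\delta$. $\square$

## Appendix B. Omitted Proofs

*Proof of Corollary 1.* Take $r=10^4K^2L$, which satisfies (4.1). Here $\Pi(\sigma)=\sigma^{3/2}/\sqrt T$. Thus there is a number $\Lambda=\tilde{\mathcal O}(1)$, depending only on $T$ and $\delta$, such that
$$\mathcal E(\sqrt{C+2M\varepsilon})\le\Lambda\left[\frac{(R+L)^3}{T^2}+\frac{R\sqrt C+C^{3/4}}{\sqrt T}+\frac{R\sqrt{M\varepsilon}}{\sqrt T}+\frac{(M\varepsilon)^{3/4}}{\sqrt T}\right].$$
Each of the four terms, multiplied by $\Lambda$, is at most $\varepsilon/16$ when
$$\varepsilon=16\Lambda\left(\frac{(R+L)^3}{T^2}+\frac{R\sqrt C+C^{3/4}}{\sqrt T}\right)+(16\Lambda)^2\frac{MR^2}{T}+(16\Lambda)^4\frac{M^3}{T^2}.$$
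Part 3 of Theorem 2 now gives (1.4). $\square$
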